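# Simultaneous Confidence Intervals for Ratios: Sharp Thresholds for the Gaussian Plug-In Method and a Robust Wild Bootstrap for Split-Plot Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simultaneous Fieller intervals for several ratios need a critical value that depends on the unknown ratios. Standard practice is to insert estimates. We determine when this is justified in the Gaussian model with known covariance, which is the limit of the rank-based wild bootstrap in split-plot designs. Each numerator–denominator pair has a nonsingular covariance matrix, and the dependence between pairs is arbitrary.

Let the number $q$ of ratios grow, and let $\nu$ be a lower bound for the standardized lengths of the mean pairs. Uniformly over all designs, the two-sided plug-in intervals are asymptotically valid if and only if $\nu^2/\log q\to\infty$. They are asymptotically exact if and only if $\nu/\log q\to\infty$. Between these thresholds the plug-in distribution can be inconsistent, but asymptotically it errs only on the safe side. The proof rests on a dimension-free inequality for the Gaussian measure of a polytope with rotating facets. With weak denominators, coverage can be arbitrarily close to zero.

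We also construct a critical value that is valid for all parameters. It is asymptotically equivalent to the oracle value if $\nu^2/\log q\to\infty$, and no method achieves this uniformly under a weaker condition. In fixed split-plot designs with nonsingular limiting pairs, its wild bootstrap version is asymptotically valid however fast the denominators vanish.

**Keywords:** Fieller Intervals, Multiple Comparisons, Rank Statistics, Split-Plot Designs, Wild Bootstrap

## 1 Introduction

In experiments with repeated measures, a treatment is often judged relative to a reference. A non-inferiority trial, for instance, asks which fraction of the effect of an active control is retained by a new therapy. With several doses or time points, this leads to simultaneous confidence intervals (SCIs) for many ratios. If the outcome is ordinal or skewed, numerators and denominators are naturally taken to be contrasts in relative treatment effects (Munzel, 2009; Konietschke et al., 2012; Brunner et al., 2017).

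For a single ratio of normal means, the construction of Fieller (1954) is exact however small the denominator is. The resulting set is sometimes unbounded, which cannot be avoided (Gleser & Hwang, 1987). Bootstrap and nonasymptotic versions for one ratio were studied by von Luxburg & Franz (2009) and Derumigny et al. (2019).

For several ratios, the correlations of Fieller's statistics depend on the ratios themselves. The bounds of Šidák (1967) and Scheffé (1970) avoid this difficulty but can be conservative. Dilba et al. (2006) described an exact confidence region, which is not rectangular, and proposed to obtain intervals by inserting the estimated ratios into the correlation matrix. Hasler & Hothorn (2008) carried this *plug-in method* over to heteroscedastic data. Umlauft et al. (2017) proposed wild bootstrap SCIs for ratios of relative effects in general split-plot designs. Their bootstrap statistics also contain the unknown ratios, so the same choice has to be made.

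To our knowledge, the plug-in step has been supported by simulations and by asymptotics with fixed nonzero denominators. This leaves open whether it keeps the main virtue of Fieller's method, and how strong the denominators must be when there are many comparisons. The Gaussian comparison inequality of Chernozhukov et al. (2015) requires correlations that are accurate to $o(1/\log^2q)$. In terms of the strength $\nu$ defined in Section 2, this gives the sufficient condition $\nu\gg(\log q)^{5/2}$.

The aim of this work is to find the exact conditions. In the Gaussian limit model, uniformly over all designs with $q\to\infty$ ratios, validity holds precisely for $\nu\gg\sqrt{\log q}$ and exactness precisely for $\nu\gg\log q$. The first result cannot come from a consistency argument, since the plug-in distribution may be inconsistent in that range. We obtain it from a one-sided bound on a Laplacian, which plays the role of Prékopa's (1973) theorem when the facets of a polytope are rotated. We then give a modification that is valid without any condition on the denominators, and transfer it to the rank-based wild bootstrap in fixed designs.

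The following notation is used. The standard normal density and distribution function are $\varphi$ and $\Phi$, with $\bar\Phi=1-\Phi$ and $z_\alpha=\Phi^{-1}(1-\alpha/2)$. The level $\alpha\in(0,1)$ is fixed. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the Frobenius norm. For $y\in\mathbb R^2\setminus\{0\}$, the *unit* vector $y^\perp$ is $y/|y|$ rotated counterclockwise by a right angle.

Section 2 introduces the model and its limit. Section 3 contains the main results, Section 4 analyzes three particular designs, and Section 5 concludes. Technical details and proofs are in the Appendix.

## 2 Statistical Model and Asymptotics

We observe independent vectors $X_{ik}=(X_{i1k},\dots,X_{idk})'$ for subjects $k=1,\dots,n_i$ in groups $i=1,\dots,a$. They are identically distributed within groups, and $N=\sum_in_i$. Let $F_{ij}$ be the normalized distribution function of $X_{ijk}$, that is, the mean of its left- and right-continuous versions. The relative effects are
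$$p_{ij}=\int G\,dF_{ij},\qquad G=\frac1{ad}\sum_{i,j}F_{ij}.$$
They are collected in the vector $\mathbf p$. The distributions may change with $N$, so denominators may tend to zero.

### 2.1 Estimation and confidence intervals

For contrasts $\mathbf c_\ell,\mathbf d_\ell$ with $\mathbf d_\ell'\mathbf p\ne0$, the parameters are
$$\theta_\ell=\mathbf c_\ell'\mathbf p/\mathbf d_\ell'\mathbf p,\qquad \ell=1,\dots,q.$$
Empirical distribution functions give the estimator $\hat{\mathbf p}$. Let $\psi_{ik}\in\mathbb R^{ad}$ have the $(r,s)$ entry
$$\mathbb 1\{i=r\}\,G(X_{isk})-\frac1{ad}\sum_{j=1}^dF_{rs}(X_{ijk}),$$
and put $V_N=\sum_i(N/n_i)\operatorname{Cov}(\psi_{i1})$. Let $\hat\psi_{ik}$ be the empirical version of $\psi_{ik}$, centred at its group mean. With independent Rademacher variables $\varepsilon_{ik}$, the covariance estimator and the wild bootstrap vector of Umlauft et al. (2017) are
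$$\hat V_N=\sum_i\frac{N}{n_i(n_i-1)}\sum_k\hat\psi_{ik}\hat\psi_{ik}',\qquad \hat{\mathbf p}^\varepsilon=\sum_i\frac1{n_i}\sum_k\varepsilon_{ik}\hat\psi_{ik}.$$
The Fieller sets with critical value $t$ are
$$\big\{\theta:\ N[(\mathbf c_\ell-\theta\mathbf d_\ell)'\hat{\mathbf p}]^2\le t^2(\mathbf c_\ell-\theta\mathbf d_\ell)'\hat V_N(\mathbf c_\ell-\theta\mathbf d_\ell)\big\}.\tag{2.1}$$
We call them intervals even when they are unbounded.

### 2.2 Asymptotics and the limit model

Let $L_\ell$ be the matrix with rows $\mathbf c_\ell'$ and $\mathbf d_\ell'$. For the rank-based results we assume:

**(A)** The design and the contrasts are fixed, $N/n_i\to\kappa_i\in(0,\infty)$, $V_N\to V$, and each $\Sigma_\ell=L_\ell VL_\ell'$ is nonsingular.

With $\hat\Sigma_\ell=L_\ell\hat V_NL_\ell'$, put
$$\hat Z_\ell=\sqrt N\,\hat\Sigma_\ell^{-1/2}L_\ell\hat{\mathbf p},\qquad \mu_{N\ell}=\sqrt N\,\Sigma_\ell^{-1/2}L_\ell\mathbf p,\qquad A_\ell=\Sigma_\ell^{-1/2}L_\ell V^{1/2}.$$
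Asymptotic normality of $\hat{\mathbf p}$ leads to the **Gaussian ratio model**
$$Z_\ell=\mu_\ell+A_\ell e\in\mathbb R^2,\qquad \ell=1,\dots,q,\qquad e\sim N(0,I_K).\tag{2.2}$$
Here the $\mu_\ell\neq0$ are unknown, and the $A_\ell$ are known $2\times K$ matrices with $A_\ell A_\ell'=I_2$. Every jointly Gaussian family of nonsingular pairs has this form after standardization. Pairs may share numerators or denominators, and $K$ is arbitrary.

A candidate ratio $\theta$ corresponds to the line spanned by $y_\ell=\Sigma_\ell^{-1/2}(\theta,1)'$, and Fieller's statistic is $|y_\ell^\perp\cdot Z_\ell|$ (cf. von Luxburg & Franz, 2009). The true ratio corresponds to $\mu_\ell$, and its estimate to $Z_\ell$. For $q$-tuples $y,\zeta$ of planar vectors define
$$M(y,\zeta)=\max_\ell|y_\ell^\perp\cdot\zeta_\ell|.$$
The intervals with critical value $t$ cover all ratios if and only if $M(\mu,Z)=M(\mu,Ae)\le t$, where $Ae=(A_\ell e)_\ell$.

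Let $\xi$ be an independent copy of $e$, and let $Q(y)$ be the $(1-\alpha)$-quantile of $M(y,A\xi)$. This variable is a nonzero seminorm of $\xi$, so its distribution function is continuous and strictly increasing on $[0,\infty)$. In particular, $Q$ is continuous. By Šidák's inequality,
$$z_\alpha\le Q(y)\le Q_S,\qquad\text{where }(2\Phi(Q_S)-1)^q=1-\alpha.$$
The *oracle* value $Q(\mu)$ gives coverage exactly $1-\alpha$. The *plug-in* value is $Q(Z)$.

Two quantities govern the results. The *strength* $\nu$ is any positive lower bound for $\min_\ell|\mu_\ell|$. Note that $|\mu_\ell|$ is at least the absolute mean of the denominator divided by its standard error. The *width* is
$$m=\mathbb E\max_\ell|A_\ell\xi|,\qquad 1\le m\le\min\{\sqrt K,\ \sqrt2+\sqrt{2\log q}\}.\tag{2.3}$$
We write $\eta=m/\nu$.

## 3 Test Statistics and Critical Values

### 3.1 The Plug-In Procedure

The first theorem is nonasymptotic and involves the design only through $\eta$.

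**Theorem 3.1.** *There is a constant $C_\alpha$, depending only on $\alpha$, such that in every model (2.2) with $\eta\le1/2$,*
$$\mathbb P\big(M(\mu,Z)<Q(Z)\big)\ \ge\ 1-\alpha-C_\alpha\,\eta\sqrt{\log(1/\eta)}.$$

In normal linear models the covariance is known only up to a factor, and Dilba et al. (2006) use multivariate $t$ quantiles. This case is covered as well, for any number of degrees of freedom.

**Corollary 3.2.** *In model (2.2) with $\eta\le1/2$, let $S>0$ have a known law and be independent of $(e,\xi)$. Let $\bar Q(y)$ be the $(1-\alpha)$-quantile of $M(y,A\xi)/S$. Then, with an absolute constant $C$,*
$$\mathbb P\big(M(\mu,Z)/S\le\bar Q(Z)\big)\ge1-\alpha-C\eta^{1/4}.$$

Let $\mathcal M(q,\nu)$ be the class of all models (2.2) with $q$ ratios and $\min_\ell|\mu_\ell|\ge\nu$. Write $\operatorname{cov}=\mathbb P(M(\mu,Z)\le Q(Z))$ for the coverage of the plug-in intervals.

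**Theorem 3.3.** *Let $q\to\infty$ and let $\nu=\nu_q>0$.*

*(a) Validity:*
$$\liminf_{q\to\infty}\ \inf_{\mathcal M(q,\nu)}\operatorname{cov}\ge1-\alpha\quad\Longleftrightarrow\quad\frac{\nu^2}{\log q}\to\infty.$$

*(b) Exactness:*
$$\sup_{\mathcal M(q,\nu)}|\operatorname{cov}-(1-\alpha)|\to0\quad\Longleftrightarrow\quad\frac{\nu}{\log q}\to\infty.$$

*Moreover, $\operatorname{cov}\to1-\alpha$ along every sequence of models with $m^2/\nu\to0$.*

In the many-to-one design of Section 4, the condition in (a) is exactly the condition for $\max_\ell|\hat\theta_\ell-\theta_\ell|\to0$ in probability. Thus the strength needed for uniform consistency in that single design already gives validity in every design.

### 3.2 The Envelope Procedure

To protect against weak denominators, we let each simulated statistic take its largest value over the corresponding Fieller set. For $t\ge0$, put
$$M^+(t)=\max_\ell\ \max\big\{|y^\perp\cdot A_\ell\xi|:\ y\neq0,\ |y^\perp\cdot Z_\ell|\le t\big\}.$$
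The inner maximum equals $|A_\ell\xi|\cos((\gamma_\ell-\beta_\ell)_+)$. Here $\beta_\ell=\arcsin\min\{1,t/|Z_\ell|\}$, and $\gamma_\ell\in[0,\pi/2]$ is the angle between the lines spanned by $A_\ell\xi$ and $Z_\ell^\perp$.

Let $U(t)$ be the $(1-\alpha)$-quantile of $M^+(t)$ given $Z$, and define
$$Q^+=\sup\{t\in[0,Q_S]:\ t\le U(t)\}.\tag{3.1}$$
The function $U$ is continuous and nondecreasing. Hence the iteration $t_0=Q_S$, $t_{j+1}=\min\{Q_S,U(t_j)\}$ decreases to $Q^+$.

The construction is related to maximizing over a confidence set (Berger & Boos, 1994) and to projecting the exact region of Dilba et al. (2006). It needs neither a split of $\alpha$ nor a $q$-dimensional optimization.

**Theorem 3.4.**

*(a) In every model (2.2), $Q(Z)\le Q^+\le Q_S$ and $\mathbb P(M(\mu,Z)\le Q^+)\ge1-\alpha$.*

*(b) Along every sequence of models with $\eta\to0$, $Q^+/Q(\mu)\to1$ in probability. In particular, this holds uniformly on $\mathcal M(q,\nu)$ if $q\to\infty$ and $\nu^2/\log q\to\infty$.*

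*(c) If $q\to\infty$ and $\nu^2/\log q\not\to\infty$, then no estimator $\hat Q$ satisfies $\hat Q/Q(\mu)\to1$ in probability uniformly on $\mathcal M(q,\nu)$.*

### 3.3 The Wild Bootstrap

In the split-plot model, replace $Z_\ell$ by $\hat Z_\ell$ and $A_\ell\xi$ by $\sqrt N\hat\Sigma_\ell^{-1/2}L_\ell\hat{\mathbf p}^\varepsilon$, and take quantiles given the data. This yields wild bootstrap versions of $Q(Z)$ and $Q^+$, to be used in (2.1). If some $\hat\Sigma_\ell$ is singular or some $\hat Z_\ell$ vanishes, whole lines are reported.

**Corollary 3.5.**

*(a) Under (A), the wild bootstrap envelope intervals have lower limiting coverage at least $1-\alpha$. If $\min_\ell|\mu_{N\ell}|\to\infty$, their coverage tends to $1-\alpha$.*

*(b) Under (A), if $\liminf_N\min_\ell|\mu_{N\ell}|\ge\nu\ge2m$, the lower limiting coverage of the wild bootstrap plug-in intervals satisfies the bound of Theorem 3.1.*

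*(c) For all $\nu,\gamma>0$ there is a balanced split-plot model with $d=2$ that satisfies (A) and has the following properties. All denominators are $\nu$ standard errors from zero in the limit, and the upper limiting coverage of the wild bootstrap plug-in intervals is below $\gamma$.*

## 4 The Impact of the Design

Three Gaussian designs show how the plug-in method departs from its nominal level. In the first, two ratios have the same noise, which idealizes two highly correlated time points. The second is the many-to-one comparison. In the third, every numerator is compared with every denominator.

**Proposition 4.1.**

*(a) The infimum of $\operatorname{cov}$ over all models (2.2) with $q=2$ is $(1-\alpha)^2$.*

*(b) Let $X_1,\dots,X_q\sim N(0,1)$ and $Y\sim N(\nu,1)$ be independent, and let $Z_\ell=(X_\ell,Y)'$. Suppose that $q\to\infty$ and $\nu^2/(2\log q)\to\rho<\infty$. If $\rho=0$, then $\operatorname{cov}\to0$. If $\rho>0$, then $\operatorname{cov}\to\exp(-x_\rho)<1-\alpha$, where $x_\rho$ solves*
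$$\mathbb E\exp(-x_\rho W_\rho(\xi_0))=1-\alpha,\qquad W_\rho(u)=\sqrt{\frac\rho{1+\rho}}\exp\Big(\frac{u^2}{2(1+\rho)}\Big),\qquad \xi_0\sim N(0,1).$$

*(c) Let $X_i\sim N(0,1)$ and $Y_j\sim N(\kappa\log n,1)$, $i,j\le n$, be independent, with $\kappa>0$ fixed. For the $n^2$ pairs $(X_i,Y_j)'$,*
$$\liminf_{n\to\infty}\operatorname{cov}\ge(1-\alpha)^{1/\Lambda}>1-\alpha,\qquad \Lambda=\mathbb E\exp(2|X_1|/\kappa).$$

By (a), nominal 95% intervals for two ratios can have coverage arbitrarily close to 90.25%, the worst case without any adjustment. In (b) with $\rho>1$, all intervals are bounded with probability tending to one, so bounded intervals do not guarantee validity. The bound in (c) tends to one as $\kappa\to0$. The plug-in method can therefore be arbitrarily conservative inside its range of validity.

## 5 Discussion and Conclusion

In the Gaussian ratio model, the plug-in method has two different thresholds. Below $\nu\asymp\sqrt{\log q}$ its coverage can collapse. Above $\nu\asymp\log q$ it is asymptotically exact. In between, it is asymptotically valid although its reference distribution may be wrong. The envelope value is valid throughout, and it matches the oracle to first order whenever any method can do so uniformly. For fixed split-plot designs satisfying (A), it gives a version of the ratio intervals of Umlauft et al. (2017) that stays asymptotically valid near vanishing denominators.

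Some limitations remain. The thresholds are sharp, but we do not claim that the rate in Theorem 3.1 is. The collapse in Proposition 4.1(b) happens on a logarithmic scale in $q$, so it does not conflict with favourable simulations for a few comparisons. The rank-based results concern fixed designs and large samples, and small-sample behaviour has not been studied here.

## References

Berger, R. L. & Boos, D. D. (1994). P values maximized over a confidence set for the nuisance parameter. *J. Amer. Statist. Assoc.* 89, 1012–1016.

Borell, C. (1975). The Brunn–Minkowski inequality in Gauss space. *Invent. Math.* 30, 207–216.

Brunner, E., Konietschke, F., Pauly, M. & Puri, M. L. (2017). Rank-based procedures in factorial designs: hypotheses about non-parametric treatment effects. *J. R. Stat. Soc. B* 79, 1463–1485.

Chernozhukov, V., Chetverikov, D. & Kato, K. (2015). Comparison and anti-concentration bounds for maxima of Gaussian random vectors. *Probab. Theory Related Fields* 162, 47–70.

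Cordero-Erausquin, D., Fradelizi, M. & Maurey, B. (2004). The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems. *J. Funct. Anal.* 214, 410–427.

Derumigny, A., Girard, L. & Guyonvarch, Y. (2019). On the construction of confidence intervals for ratios of expectations. arXiv:1904.07111.

Dilba, G., Bretz, F. & Guiard, V. (2006). Simultaneous confidence sets and confidence intervals for multiple ratios. *J. Statist. Plann. Inference* 136, 2640–2658.

Fieller, E. C. (1954). Some problems in interval estimation. *J. R. Stat. Soc. B* 16, 175–185.

Gleser, L. J. & Hwang, J. T. (1987). The nonexistence of $100(1-\alpha)\%$ confidence sets of finite expected diameter in errors-in-variables and related models. *Ann. Statist.* 15, 1351–1362.

Hasler, M. & Hothorn, L. A. (2008). Multiple contrast tests in the presence of heteroscedasticity. *Biom. J.* 50, 793–800.

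Konietschke, F., Hothorn, L. A. & Brunner, E. (2012). Rank-based multiple test procedures and simultaneous confidence intervals. *Electron. J. Stat.* 6, 738–759.

Munzel, U. (2009). Nonparametric non-inferiority analyses in the three-arm design with active control and placebo. *Stat. Med.* 28, 3643–3656.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34, 335–343.

Scheffé, H. (1970). Multiple testing versus multiple estimation. Improper confidence sets. Estimation of directions and ratios. *Ann. Math. Statist.* 41, 1–29.

Šidák, Z. (1967). Rectangular confidence regions for the means of multivariate normal distributions. *J. Amer. Statist. Assoc.* 62, 626–633.

Umlauft, M., Placzek, M., Konietschke, F. & Pauly, M. (2017). Wild bootstrapping rank-based procedures: multiple testing in nonparametric split-plot designs. arXiv:1710.04532.

von Luxburg, U. & Franz, V. H. (2009). A geometric approach to confidence sets for ratios: Fieller's theorem, generalizations, and bootstrap. *Statist. Sinica* 19, 1095–1117.

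## Appendix A: Technical Details

### A.1 Rotating facets and smoothing

Let $x\in\mathbb R^K$ be such that all $y_\ell=\mu_\ell+A_\ell x$ are nonzero. Put
$$u_\ell=A_\ell'y_\ell^\perp,\qquad v_\ell=A_\ell'y_\ell/|y_\ell|,\qquad r_\ell=1/|y_\ell|,\qquad r=\max_\ell r_\ell.$$
The vectors $u_\ell,v_\ell$ are orthonormal. As a function of $x$, the polar angle of $y_\ell$ has gradient $r_\ell u_\ell$. It is harmonic because $A_\ell A_\ell'=I_2$. Consequently
$$\partial_{x_j}u_\ell=-r_\ell u_{\ell j}v_\ell,\qquad \Delta_xu_\ell=-r_\ell^2u_\ell.\tag{A.1}$$
Write $T_\ell=u_\ell\cdot\xi$, $S_\ell=v_\ell\cdot\xi$ and $R(\xi)=\max_\ell|A_\ell\xi|$, and let
$$\Psi(x,t)=\mathbb P\big(\max_\ell|T_\ell|\le t\big).$$
Thus $\Psi(0,\cdot)$ is the true distribution function of $M(\mu,Z)$, and $\Psi(e,\cdot)$ is its plug-in estimate.

Fix a smooth convex function $\chi$ that vanishes exactly on $(-\infty,0]$ and is affine on $[1,\infty)$. For $t,\lambda>0$ let
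$$\omega(s)=\lambda\chi(|s|-t),\qquad g=\exp\Big(-\sum_\ell\omega(T_\ell)\Big),\qquad \Psi_\lambda(x)=\mathbb Eg.$$
Then $\Psi_\lambda$ is smooth and tends to $\Psi(\cdot,t)$ pointwise as $\lambda\to\infty$. Abbreviate $\omega_\ell'=\omega'(T_\ell)$ and $\omega_\ell''=\omega''(T_\ell)\ge0$, and set
$$D=\sum_\ell|\omega_\ell'|,\qquad J=\sum_\ell\omega_\ell'T_\ell=\sum_\ell|\omega_\ell'||T_\ell|.$$

**Lemma A.1.** *There is $\lambda_0=\lambda_0(q)$ such that, for $\lambda\ge\lambda_0$ and all $x,t$,*
$$\mathbb E[gD]\le t+2,\qquad \mathbb E[gJ]\le(t+2)^2,\qquad |\nabla_x\Psi_\lambda|\le2rm.$$
*Moreover, $\Psi(x,t')-\Psi(x,t)\le(t'+2)(t'-t)$ for $0<t<t'$.*

*Proof.* The first two bounds use a classical monotonicity argument for Gaussian maxima; see Chernozhukov et al. (2015). Let $H_1,\dots,H_q$ be independent of each other and of $\xi$, with $\mathbb P(H_\ell>s)=\exp(-\lambda\chi(s))$. Choose $\lambda_0$ so that $H_*=\max_\ell H_\ell$ satisfies $\mathbb EH_*^2\le1$. For $\sigma=\pm1$ define
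$$P_{\ell\sigma}(s)=\mathbb P\big(|T_j|-H_j<s\ \text{ for all }j\ne\ell\ \big|\ H,\ \sigma T_\ell=s+H_\ell\big).$$
The regression coefficient of $T_j$ on $T_\ell$ has modulus at most one, so $P_{\ell\sigma}$ is nondecreasing. The events that $\sigma T_\ell-H_\ell$ exceeds $t$ and all other $|T_j|-H_j$ are disjoint. Hence
$$1\ge\sum_{\ell,\sigma}\int_t^\infty\varphi(s+H_\ell)P_{\ell\sigma}(s)\,ds\ge\sum_{\ell,\sigma}\bar\Phi(t+H_\ell)P_{\ell\sigma}(t).$$
Since $\varphi(s)\le(s+1)\bar\Phi(s)$ for $s\ge0$, it follows that
$$\sum_{\ell,\sigma}\varphi(t+H_\ell)P_{\ell\sigma}(t)\le t+1+H_*.$$
Now $|\omega'(s)|\exp(-\omega(s))$ is the density of $H_\ell$ at $|s|-t$. Therefore, for $f\ge0$,
$$\mathbb E\Big[g\sum_\ell|\omega_\ell'|f(|T_\ell|)\Big]=\mathbb E\sum_{\ell,\sigma}f(t+H_\ell)\varphi(t+H_\ell)P_{\ell\sigma}(t).$$
The choices $f=1$ and $f(s)=s$ give the first two bounds. Since $\partial_t\Psi_\lambda=\mathbb E[gD]$, letting $\lambda\to\infty$ gives the last assertion.

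For the gradient, let $w$ be a unit vector. By (A.1) and $|S_\ell|\le R(\xi)$,
$$|w\cdot\nabla_x\Psi_\lambda|\le r\,\mathbb E\Big[R(\xi)\,g\sum_\ell|\omega_\ell'|\,|u_\ell\cdot w|\Big].$$
Write $\xi=\tilde\xi+sw$ with $\tilde\xi\perp w$, and fix $\tilde\xi$. The function $g$ is the product of the factors $\exp(-\lambda\chi(\pm T_\ell-t))$, each of which is monotone in $s$. So $g=g_1g_2$ with $g_1$ nondecreasing, $g_2$ nonincreasing and $0\le g_1,g_2\le1$. This gives
$$g\sum_\ell|\omega_\ell'|\,|u_\ell\cdot w|=g_1'g_2-g_1g_2'\le g_1'-g_2',$$
whose integral over $s$ is at most $2$. Also $\varphi(s)R(\xi)\le\varphi(s)(R(\tilde\xi)+|s|)\le(R(\tilde\xi)+1)/2$, and $\mathbb ER(\tilde\xi)\le m$ by Jensen's inequality. Thus $|w\cdot\nabla_x\Psi_\lambda|\le r(m+1)\le2rm$. ∎

### A.2 A one-sided bound for the Laplacian

If the facets of a polytope are translated, its Gaussian measure is log-concave in the offsets (Prékopa, 1973). The next lemma bounds the defect when they rotate according to (A.1). Its right-hand side does not involve the variables $S_\ell$, which can be as large as $m$.

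Let $\pi$ be the probability measure on $\mathbb R^K$ with density proportional to $\exp(-W)$, where $W(\xi)=|\xi|^2/2+\sum_\ell\omega(T_\ell)$.

**Lemma A.2.** $\quad\Delta_x\log\Psi_\lambda\le2r^2\big[(\mathbb E_\pi D)^2+\mathbb E_\pi J\big]$.

*Proof.* In this proof, expectations are under $\pi$ and $\nabla$ acts on $\xi$. Put $\mathcal Lf=\Delta_\xi f-\nabla W\cdot\nabla f$. We use two standard facts for smooth log-concave measures (Cordero-Erausquin et al., 2004). First, $\{\mathcal Lf:f\in C_c^\infty\}$ is dense in the mean-zero subspace of $L^2(\pi)$. Second, Bochner's identity holds, which here reads
$$\mathbb E(\mathcal Lf)^2=\mathbb E\Big[\|\nabla^2f\|^2+|\nabla f|^2+\sum_\ell\omega_\ell''(u_\ell\cdot\nabla f)^2\Big].\tag{A.2}$$
By the first fact and integration by parts, every smooth $Y\in L^2(\pi)$ satisfies
$$\operatorname{Var}Y=\sup_{f\in C_c^\infty}\big\{2\,\mathbb E[\nabla Y\cdot\nabla f]-\mathbb E(\mathcal Lf)^2\big\}.\tag{A.3}$$

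*Step 1: a trace inequality.* We show that every Lipschitz function $h$ with compact support satisfies
$$(\mathbb E[Dh])^2\le\big[2(\mathbb ED)^2+\mathbb EJ\big]\ \mathbb E\big[h^2+|\nabla h|^2\big].\tag{A.4}$$
The function $D$ is smooth, with $\nabla D=\sum_\ell\omega_\ell''\operatorname{sgn}(T_\ell)u_\ell$. Using (A.2) and completing squares gives
$$2\,\mathbb E[\nabla D\cdot\nabla f]-\mathbb E(\mathcal Lf)^2\le\mathbb E\sum_\ell\omega_\ell''-\mathbb E|\nabla f|^2.$$
Choose $f_n$ with $-\mathcal Lf_n\to D-\mathbb ED$ in $L^2(\pi)$. The left-hand side then tends to $\operatorname{Var}D$, so
$$\limsup_n\mathbb E|\nabla f_n|^2\le\Gamma:=\mathbb E\sum_\ell\omega_\ell''-\operatorname{Var}D.$$
It follows that $|\operatorname{Cov}(D,h)|=\lim_n|\mathbb E[\nabla f_n\cdot\nabla h]|\le(\Gamma\,\mathbb E|\nabla h|^2)^{1/2}$.

The functions $\Delta_\xi g$ and $\xi\cdot\nabla g$ have the same standard Gaussian integral. Dividing this identity by $\Psi_\lambda$ yields
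$$\mathbb E\sum_\ell\omega_\ell''=\mathbb E\Big|\sum_\ell\omega_\ell'u_\ell\Big|^2+\mathbb EJ\le\mathbb ED^2+\mathbb EJ.$$
Hence $\Gamma\le(\mathbb ED)^2+\mathbb EJ$. Now write $\mathbb E[Dh]=\mathbb ED\,\mathbb Eh+\operatorname{Cov}(D,h)$ and apply the Cauchy–Schwarz inequality to obtain (A.4).

*Step 2: the Laplacian.* Put $Y_j=\partial_{x_j}W=-\sum_\ell r_\ell u_{\ell j}\omega_\ell'S_\ell$. Differentiating twice and using (A.1) and $|u_\ell|=1$,
$$\Delta_x\log\Psi_\lambda=\sum_{j=1}^K\operatorname{Var}Y_j-\mathbb E\sum_\ell r_\ell^2\omega_\ell''S_\ell^2+\mathbb E\sum_\ell r_\ell^2\omega_\ell'T_\ell.\tag{A.5}$$
We have
$$\nabla Y_j=-\sum_\ell r_\ell u_{\ell j}\big(\omega_\ell''S_\ell u_\ell+\omega_\ell'v_\ell\big).$$
Take $f_1,\dots,f_K\in C_c^\infty$ and put $h=(\sum_j|\nabla f_j|^2)^{1/2}$. Then $|\nabla h|^2\le\sum_j\|\nabla^2f_j\|^2$ almost everywhere. The terms containing $\omega_\ell''$ are handled by
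$$-2r_\ell u_{\ell j}S_\ell(u_\ell\cdot\nabla f_j)-(u_\ell\cdot\nabla f_j)^2\le r_\ell^2u_{\ell j}^2S_\ell^2.$$
The terms containing $\omega_\ell'$ are handled by $|\sum_ju_{\ell j}\,v_\ell\cdot\nabla f_j|\le h$. Together with (A.2), this gives
$$\sum_j\big\{2\,\mathbb E[\nabla Y_j\cdot\nabla f_j]-\mathbb E(\mathcal Lf_j)^2\big\}\le\mathbb E\sum_\ell r_\ell^2\omega_\ell''S_\ell^2+2r\,\mathbb E[Dh]-\mathbb E[h^2+|\nabla h|^2].$$
By (A.4), the last two terms together are at most $r^2[2(\mathbb ED)^2+\mathbb EJ]$. Taking suprema and using (A.3) bounds $\sum_j\operatorname{Var}Y_j$. When this bound is inserted into (A.5), the terms with $S_\ell^2$ cancel. The last term of (A.5) is at most $r^2\mathbb EJ$, and the claim follows. ∎

### A.3 A deviation inequality

**Lemma A.3.** *For $t,s>0$ and $b(t)=16(t+2)^2/\nu^2+32\eta^2$,*
$$\mathbb P\big(\Psi(e,t)^2-\Psi(0,t)^2>b(t)+8\eta s\big)\le2\eta+\exp(-s^2/2).$$

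*Proof.* Let $\lambda\ge\lambda_0$. Lemmas A.1 and A.2 and $\Psi_\lambda\le1$ give $|\nabla_x\Psi_\lambda^2|\le4rm$ and
$$\Delta_x\Psi_\lambda^2=2\Psi_\lambda^2\Delta_x\log\Psi_\lambda+4|\nabla_x\Psi_\lambda|^2\le8r^2(t+2)^2+16r^2m^2.$$
On $\{x:R(x)\le\nu/2\}$ we have $r\le2/\nu$. There, $|\nabla_x\Psi_\lambda^2|\le8\eta$ and $\frac12\Delta_x\Psi_\lambda^2\le b(t)$.

Realize $e$ as $B_1$ for a Brownian motion $B$ in $\mathbb R^K$, and let $\tau$ be the first time at which $R(B)$ reaches $\nu/2$. Since $R(B)$ is a submartingale, Doob's inequality gives $\mathbb P(\tau\le1)\le2\eta$. By Itô's formula,
$$\Psi_\lambda(B_{1\wedge\tau})^2-\Psi_\lambda(0)^2\le b(t)+\int_0^{1\wedge\tau}\nabla_x\Psi_\lambda^2(B)\cdot dB.$$
The stochastic integral has quadratic variation at most $64\eta^2$. It therefore exceeds $8\eta s$ with probability at most $\exp(-s^2/2)$. This proves the inequality for $\Psi_\lambda$. Let $\lambda\to\infty$ and apply Fatou's lemma. ∎

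## Appendix B: The Proofs

We write $Q_\beta$ for the function $Q$ at level $\beta$. By Markov's inequality, $Q_\beta(\mu)\le m/\beta$.

### Proof of Theorem 3.1

Take $s=\sqrt{2\log(1/\eta)}$ and $\delta=b(m/\alpha)+8\eta s+\eta$. Since $m\ge1$ and $\eta\le1/2$, we have $\delta\le C_\alpha'\eta\sqrt{\log(1/\eta)}$. If $\delta\ge(1-\alpha)^2$, the assertion is trivial for a large enough $C_\alpha$.

Otherwise choose $t\in(0,Q(\mu))$ with $\Psi(0,t)^2=(1-\alpha)^2-\delta$. By Lemma A.3, outside an event of probability at most $3\eta$ we have $\Psi(e,t)<1-\alpha$, that is, $Q(Z)>t$. Therefore
$$\mathbb P\big(M(\mu,Z)<Q(Z)\big)\ge\Psi(0,t)-3\eta\ge1-\alpha-\frac{\delta}{1-\alpha}-3\eta.\qquad∎$$

### Proof of Corollary 3.2

Let $C$ denote absolute constants. For $t\le m/\sqrt\eta$, integrating Lemma A.3 gives $\mathbb E(\Psi(e,t)^2-\Psi(0,t)^2)_+\le C\eta$. For larger $t$, Markov's inequality gives $1-\Psi(0,t)\le\sqrt\eta$. Since $(x-y)_+^2\le(x^2-y^2)_+$ for $x,y\ge0$,
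$$\sup_t\mathbb E\big(\Psi(e,t)-\Psi(0,t)\big)_+\le C\sqrt\eta.$$
The same bound holds for the mixture $\bar\Psi(x,t)=\mathbb E\Psi(x,tS)$. We may assume $\eta^{1/4}<1-\alpha$ and choose $t$ with $\bar\Psi(0,t)=1-\alpha-\eta^{1/4}$. Markov's inequality gives $\mathbb P(\bar Q(Z)\le t)\le C\eta^{1/4}$, and the assertion follows. ∎

### Proof of Proposition 4.1

(a) The lower bound follows from $Q(Z)\ge z_\alpha$ and Šidák's inequality. For the upper bound take $A_1=A_2=I_2$, $\mu_1=h(1,1)'$ and $\mu_2=h(-1,1)'$. The two statistics at the true ratios are independent. As $h\downarrow0$, both $Z_1$ and $Z_2$ tend to $e$. Hence $Q(Z)\to z_\alpha$ and $\operatorname{cov}\to(1-\alpha)^2$.

For (b) and (c), fix $x>0$ and define $t_n(x)$ by $2n\bar\Phi(t_n(x))=x$. Then $t_n(x)^2\sim2\log n$ and $\mathbb P(\max_{i\le n}|X_i|\le t_n(x))\to\exp(-x)$. We use that $\bar\Phi(t+s)/\bar\Phi(t)\to\exp(-\beta)$ if $t\to\infty$ and $ts\to\beta\in(-\infty,\infty]$.

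(b) Here $M(\mu,Z)=\max_\ell|X_\ell|$. The plug-in statistics are $|\xi_\ell-\delta_\ell\xi_0|/(1+\delta_\ell^2)^{1/2}$ with $\delta_\ell=X_\ell/Y$. Given the data and $\xi_0=u$, they are independent. They exceed $t=t_q(x)$ with probabilities $(x/q)h_q(\delta_\ell)$, where
$$h_q(\delta)=\frac{\bar\Phi(t\sqrt{1+\delta^2}+\delta u)+\bar\Phi(t\sqrt{1+\delta^2}-\delta u)}{2\bar\Phi(t)}.$$
Fix $u$. Since $t\sqrt{1+\delta^2}-|\delta u|\ge\sqrt{t^2-u^2}$, the functions $h_q$ are uniformly bounded for large $q$. If $t\delta\to\beta\in\mathbb R$, then $h_q(\delta)\to\exp(-\beta^2/2)\cosh(\beta u)$. If $t|\delta|\to\infty$, then $h_q(\delta)\to0$, because $\sqrt{1+\delta^2}-1\ge\min(\delta^2,|\delta|)/3$.

Now $Y/t\to\sqrt\rho$ in probability. For $\rho>0$, Chebyshev's inequality given $Y$ shows that, in probability,
$$\frac1q\sum_\ell h_q(\delta_\ell)\to\mathbb E\Big[\exp\Big(-\frac{X_1^2}{2\rho}\Big)\cosh\frac{X_1u}{\sqrt\rho}\Big]=W_\rho(u).$$
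For $\rho=0$ the limit is $W_0(u)=0$. The individual exceedance probabilities tend to zero uniformly. Integrating over $u$ by bounded convergence therefore gives
$$\Psi(e,t_q(x))\to\mathbb E\exp(-xW_\rho(\xi_0))\quad\text{in probability}.$$

If $\rho=0$, then $\mathbb P(Q(Z)\le t_q(x))\to1$ for every $x$, and so $\operatorname{cov}\to0$. If $\rho>0$, then for $x<x_\rho<x'$ we have $t_q(x')<Q(Z)\le t_q(x)$ with probability tending to one. Thus $\operatorname{cov}\to\exp(-x_\rho)$. Finally, $W_\rho(\xi_0)$ is nonconstant with mean one, so Jensen's inequality gives $\exp(-x_\rho)<1-\alpha$.

(c) Again $M(\mu,Z)=\max_i|X_i|$. Put $\nu=\kappa\log n$ and $t=t_n(x)$. The plug-in statistics are $|\xi_i-\delta_{ij}\xi_j'|/(1+\delta_{ij}^2)^{1/2}$ with $\delta_{ij}=X_i/Y_j$ and independent standard normal variables $\xi_i,\xi_j'$.

There is a sequence $\gamma_n\to0$ such that, with probability tending to one, $\max_j|Y_j/\nu-1|\le\gamma_n$ and both $\max_j\xi_j'$ and $\max_j(-\xi_j')$ exceed $(1-\gamma_n)\sqrt{2\log n}$. Fix $L>0$ and work on this event. For each $i$ with $|X_i|\le L$, the maximum over $j$ exceeds $t$ as soon as
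$$|\xi_i|>t\sqrt{1+2L^2/\nu^2}-(1-2\gamma_n)|X_i|\sqrt{2\log n}/\nu.$$
Given the data, these events are independent. Their probabilities are $(x/n)(\exp(2|X_i|/\kappa)+o(1))$, uniformly in such $i$. By the law of large numbers,
$$\Psi(e,t)\le\exp\big(-x\,\mathbb E[\exp(2|X_1|/\kappa);\,|X_1|\le L]\big)+o_P(1).$$
If $\exp(-x\Lambda)<1-\alpha$, then taking $L$ large shows that $\mathbb P(Q(Z)>t)\to1$. Hence $\liminf\operatorname{cov}\ge\exp(-x)$ for all such $x$. ∎

### Proof of Theorem 3.3

*Sufficiency in (a)* follows from Theorem 3.1 and (2.3).

*Necessity.* If the condition in (a) fails, then $\nu^2\le2\rho\log q$ along a subsequence, for some $\rho>0$. The model of Proposition 4.1(b) with strength $\sqrt{2\rho\log q}$ then belongs to $\mathcal M(q,\nu)$, and it undercovers.

If the condition in (b) fails, then $\nu\le\kappa\log n$ along a subsequence, for some $\kappa>0$ and $n=\lfloor\sqrt q\rfloor$. Use Proposition 4.1(c), repeating one pair to obtain exactly $q$ ratios.

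*Sufficiency in (b).* By (2.3), it is enough to treat a sequence of models with $m^2/\nu\to0$. Theorem 3.1 gives $\liminf\operatorname{cov}\ge1-\alpha$. For the reverse inequality, let $M_0(\xi)=M(\mu,A\xi)$. This is a 1-Lipschitz seminorm with mean at most $m$.

Take $u_\ell,v_\ell$ at $x=0$. If $R(e)\le\nu/2$, then
$$|Z_\ell^\perp\cdot A_\ell\xi|=\frac{\big|(|\mu_\ell|+v_\ell\cdot e)\,u_\ell\cdot\xi-(u_\ell\cdot e)(v_\ell\cdot\xi)\big|}{|Z_\ell|}\le|u_\ell\cdot(\xi-s_\ell e)|,\qquad s_\ell=\frac{v_\ell\cdot\xi}{|\mu_\ell|+v_\ell\cdot e}.$$
If also $R(\xi)\le Lm$, then $|s_\ell|\le s:=2L\eta$. By convexity, with probability at least $1-2\eta-1/L$,
$$M(Z,A\xi)\le\max_\pm M_0(\xi\pm se).$$

The vectors $\xi_\pm=(\xi\pm se)/\sqrt{1+s^2}$ are standard normal and have correlation $\varrho=(1+s^2)^{-1/2}$ with $\xi$. A Hermite expansion gives $\mathbb E(M_0(\xi_\pm)-M_0(\xi))^2\le2(1-\varrho)\le s^2$. Hence
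$$\mathbb E|M_0(\xi\pm se)-M_0(\xi)|\le s+s^2m/2.$$
Since $ms\to0$ for every fixed $L$, it follows that $m\,(M(Z,A\xi)-M_0(\xi))_+\to0$ in probability.

Let $0<\beta<\alpha$ and $t=Q_\beta(\mu)\le m/\beta$. For small fixed $h>0$, Lemma A.1 gives
$$\Psi(e,t)\ge\Psi(0,t-h/m)-o_P(1)\ge1-\beta-(1/\beta+2)h-o_P(1).$$
Thus $\mathbb P(Q(Z)\le t)\to1$ and $\limsup\operatorname{cov}\le1-\beta$. Let $\beta\uparrow\alpha$. ∎

### Proof of Theorem 3.4

(a) Since $U(t)\ge U(0)=Q(Z)$, the value $t=Q(Z)$ belongs to the set in (3.1). So $Q(Z)\le Q^+\le Q_S$.

The event $M(\mu,Z)\le Q(\mu)$ has probability $1-\alpha$. On this event, each $\mu_\ell$ is admissible in the inner maximum defining $M^+(Q(\mu))$, so $U(Q(\mu))\ge Q(\mu)$. Together with $Q(\mu)\le Q_S$, this gives $Q^+\ge Q(\mu)\ge M(\mu,Z)$.

(b) Write $M_e=M(\mu,Z)$ and work on the event $R(e)\le\nu/2$, whose probability tends to one. If $|y^\perp\cdot Z_\ell|\le t$, the angle between the lines spanned by $y$ and $Z_\ell$ has sine at most $2t/\nu$. For $\mu_\ell$ the corresponding bound is $2M_e/\nu$. Hence $y^\perp$ and $\mu_\ell^\perp$ differ, up to sign, by at most $3(t+M_e)/\nu$, and
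$$|M^+(t)-M(\mu,A\xi)|\le3(t+M_e)R(\xi)/\nu.$$
Since $\mathbb P(R(\xi)>m/\sqrt\eta)\le\sqrt\eta$, for small $\eta$ we obtain
$$U(t)\le Q_{\alpha-\sqrt\eta}(\mu)+3\sqrt\eta\,(t+M_e),\qquad Q(Z)\ge Q_{\alpha+\sqrt\eta}(\mu)-3\sqrt\eta\,M_e.$$
Gaussian isoperimetry (Borell, 1975) gives $\Phi^{-1}(\Psi(0,t+h))\ge\Phi^{-1}(\Psi(0,t))+h$ for $t,h>0$. Therefore $Q_{\alpha\pm\sqrt\eta}(\mu)-Q(\mu)\to0$ and $M_e\le Q(\mu)+O_P(1)$. As $Q(\mu)\ge z_\alpha>0$, definition (3.1) yields
$$(1-o_P(1))\,Q(\mu)\le Q(Z)\le Q^+\le(1+o_P(1))\,Q(\mu).$$

(c) Along a subsequence, $\nu\le\nu':=\sqrt{2\rho\log q}$ for some $\rho>0$. Take $Z_\ell=(X,Y_\ell)'$ with independent $X\sim N(y,1)$ and $Y_\ell\sim N(\nu',1)$, where $y\in\{0,1\}$. Then
$$M(\mu,A\xi)=\frac{\max_\ell|\xi_0-y\xi_\ell/\nu'|}{\sqrt{1+y^2/\nu'^2}}\to|\xi_0|+\frac y{\sqrt\rho}\quad\text{in probability}.$$
So $Q(\mu)\to z_\alpha+y/\sqrt\rho$. An estimator with $\hat Q/Q(\mu)\to1$ would give a consistent test of $y=0$ against $y=1$. This is impossible, because the total variation distance between the two laws is $2\Phi(1/2)-1<1$ for every $q$. ∎

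### Proof of Corollary 3.5

We first note that the known limit theorems (Brunner et al., 2017; Umlauft et al., 2017) hold along every sequence satisfying (A). Integration by parts gives
$$\hat p_{rs}-p_{rs}=\sum_i\frac1{n_i}\sum_k(\psi_{ik}-\mathbb E\psi_{ik})_{rs}+\int(\hat G-G)\,d(\hat F_{rs}-F_{rs}).$$
The last term is an average of degenerate one- or two-sample V-statistics with kernels bounded by $2$. Its second moment is thus $O(N^{-2})$, uniformly over all distributions.

The $\psi_{ik}$ are bounded, and the $\hat F_{ij}$ are uniformly consistent by the Dvoretzky–Kiefer–Wolfowitz inequality. Hence $\hat V_N\to V$ in probability. By Lindeberg's theorem, $\sqrt N(\hat{\mathbf p}-\mathbf p)$ converges in law to $N(0,V)$. So does $\sqrt N\hat{\mathbf p}^\varepsilon$ given the data, in probability. Since the set of directions is compact, the bootstrap version $Q^\varepsilon$ of $Q$ satisfies $\sup_y|Q^\varepsilon(y)-Q(y)|\to0$ in probability.

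It suffices to consider subsequences along which $\mu_{N\ell}/|\mu_{N\ell}|\to y_\ell$ and $|\mu_{N\ell}|$ converges in $[0,\infty]$ for every $\ell$. The true ratios correspond to $\hat\mu_\ell=\sqrt N\hat\Sigma_\ell^{-1/2}L_\ell\mathbf p$, whose directions also tend to $y_\ell$. Therefore
$$M_N:=M(\hat\mu,\hat Z)=M(\hat\mu,\hat Z-\hat\mu)$$
converges in law to $M(y,Ae)$.

(a) Put $t_N=\min\{Q^\varepsilon(\hat\mu),Q_S\}$, so that $t_N\to Q(y)$ in probability. As in the proof of Theorem 3.4(a), the event $M_N\le t_N$ implies coverage. Its probability tends to $1-\alpha$.

If all $|\mu_{N\ell}|$ diverge, the angles $\beta_\ell$ tend to zero uniformly in $t\le Q_S$, and the directions of the $\hat Z_\ell$ tend to $y_\ell$. The envelope value then tends to $Q(y)$, and the coverage tends to $1-\alpha$.

(b) The pair $(M_N,Q^\varepsilon(\hat Z))$ converges in law to $(M(y,Ae),Q(\tilde Z))$. Here $\tilde Z_\ell=\mu_\ell+A_\ell e$ if $\mu_{N\ell}$ has a finite limit $\mu_\ell$, and $\tilde Z_\ell=y_\ell$ otherwise. Appendix A and the proof of Theorem 3.1 apply to this limit without change: for indices of the second kind, $u_\ell$ is constant and (A.1) holds with $r_\ell=0$. The event in Theorem 3.1 is defined by a strict inequality, so the portmanteau theorem gives the claim.

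(c) By Proposition 4.1(b) with $\rho=0$, choose $q$ so that the many-to-one model with strength $\nu$ has coverage below $\gamma$. Take $a=q+1$ groups of equal size and $d=2$. Let all observations be independent and uniform on $(0,1)$, except that the $X_{a2k}$ are shifted by $\nu\sqrt{a/(6N)}$. Consider the ratios
$$\theta_\ell=\frac{p_{\ell2}-p_{\ell1}}{p_{a2}-p_{a1}},\qquad \ell=1,\dots,q.$$
The numerators vanish, and $\sqrt N(p_{a2}-p_{a1})\to\nu\sqrt{a/6}$. In the limit all marginal distributions coincide. The formula for $\psi_{ik}$ then shows that the $a$ time contrasts are uncorrelated under $V$, each with variance $a/6$. The limit is thus the chosen many-to-one model. The portmanteau theorem for closed sets completes the proof. ∎
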